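# An Optimal-Time 3.49-Approximation Algorithm for the Minimum Latency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic 3.49-approximation algorithm for the minimum latency problem that runs in $O(n^2)$ time. The input is an $n$-node metric, given by its distance matrix, with arbitrary positive node weights, and arithmetic operations have unit cost. Archer, Levin, and Williamson obtained the factor 7.18 in $O(n^3\log n)$ time for unit weights. Chaudhuri, Godfrey, Rao, and Talwar lowered the factor to 3.59, with a time bound that is at least cubic. Our time bound is linear in the size of the input, although its constant is very large. It is optimal up to that constant: every constant-factor approximation algorithm, even a randomized one, must read $\Omega(n^2)$ distances. The main idea is to cut the instance into disjoint blocks, each of which has only a constant number of essentially different locations. A constant number of prize-collecting Steiner tree computations on each block then suffices.

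**Key words.** minimum latency, traveling repairman, approximation algorithm, linear time, prize-collecting Steiner tree

**AMS subject classifications.** 68W25, 68Q25, 90C27

## 1. Introduction

Let $(V,c)$ be a metric space on $n$ nodes, with a root $r$ and a weight $w_v>0$ on every other node. We put $w_r=0$. A *tour* is a walk from $r$ that visits every node. The *latency* of a node is the length of the tour up to its first visit. The *minimum latency problem* (MLP) is to minimize the weighted sum of the latencies. We write $\operatorname{lat}(Q)$ for this sum on a tour $Q$, and $OPT$ for its minimum.

The MLP is NP-hard already on trees [19]. It has approximation schemes on trees and in the Euclidean plane [20], and in Euclidean spaces of any fixed dimension [21]. For general metrics, Blum et al. [5] found the first constant guarantee. Goemans and Kleinberg [12] showed how to concatenate trees of geometrically growing cost while losing a factor $\gamma\approx3.5912$, where $\gamma\ln\gamma=\gamma+1$.

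Archer, Levin, and Williamson [3] improved the guarantee and the running time together. They obtained the factor $2\gamma$ from $O(n\log n)$ calls to the prize-collecting Steiner tree (PCST) algorithm of Goemans and Williamson [13], each of which takes $O(n^2)$ time [11]. Chaudhuri et al. [7] reached the factor $\gamma$ by comparing their trees with paths. They try every possible end point of the path, which costs a factor of $n$ in time. Post and Swamy [17] essentially matched $\gamma$ by rounding a configuration linear program, and Dezfuli et al. [9] gave a combinatorial algorithm for the underlying tree problem. We know of no published guarantee below $\gamma$ for general metrics.

We improve both the guarantee and the running time, and the new running time is best possible. Let
$$\rho=\frac{517}{135},\qquad R=\frac{\rho}{\ln 3}<3.486 .$$
Throughout, the metric is given as a matrix, and arithmetic operations and comparisons take unit time.

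**Theorem 1.1.** *For every fixed $\epsilon>0$, the weighted MLP has a deterministic $(R+\epsilon)$-approximation algorithm that runs in $O(n^2)$ time. In particular, the factor $3.49$ is attained in $O(n^2)$ time.*

**Theorem 1.2.** *Fix $\alpha\ge1$. A randomized algorithm that, on every unit-weight instance, outputs a tour of latency at most $\alpha\,OPT$ with probability at least $1/2$ must read $\Omega(n^2)$ distances in the worst case.*

Table 1 compares the bounds. Our algorithm enumerates many possibilities, and the constant hidden in $O(n^2)$ is far too large for practical use. It depends only on $\epsilon$.

**Table 1.** *Guarantees and running times for fixed $\epsilon$. Here $W$ is the sum of the weights, taken to be integers.*

| Algorithm | Weights | Guarantee | Time |
|---|---|---|---|
| [3] | unit | $2\gamma\approx7.18$ | $O(n^3\log n)$ |
| [3] | unit | $2\gamma+\epsilon$ | $O(n^2\log^2 n)$ |
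| [3] | general | $2\gamma+\epsilon$ | $O(n^2\log^2W)$ or $O(n^4\log^2n)$ |
| [7] | unit | $\gamma+\epsilon\approx3.59$ | $\tilde O(n^3)$ |
| This paper | general | $3.49$ | $O(n^2)$ |

Several ingredients come from earlier work. Random geometric thresholds and random traversal directions are from [12], and the comparison of trees with paths is from [7]. Independent sampling of trees from a fractional schedule appears in [17]. Sitters [20] reduces the MLP to subproblems of bounded scale, and Arora and Karakostas [4] guess a few nodes that lie close to all of an optimal solution. These tools normally require a large linear program, or a search over nodes or tuples of nodes. Our main task is to replace each such step by one with a constant number of alternatives.

Section 2 outlines the approach. Section 3 describes the algorithm for one block, assuming a tree-generating primitive, and section 4 analyzes it. Section 5 supplies the primitive. Section 6 cuts an instance into blocks and proves Theorem 1.1. Section 7 proves Theorem 1.2, and section 8 lists open questions.

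## 2. Intuition and overview

Suppose that we know a closed tour of length at most $h$ through a node set $X$, and that we can afford an additive error of a small constant times $h\,w(X)$. Then only constantly many geometric time scales matter. Also, a constant number of evenly spaced nodes of the known tour approximate every location in $X$. We can therefore guess where an optimal tour is at constantly many moments, at the price of a constant factor in time. Section 6 partitions any instance into sets of this kind whose additive errors sum to a small fraction of $OPT$.

Knowing these positions lets us improve the concatenation. Let the thresholds $t_j$ grow by a factor of 3. In the usual scheme, the $j$th tree competes with the whole optimal tour up to time $t_j$, so the early part of that tour is paid for in every phase. If the trees are sampled independently, this repetition gives nodes extra chances to be visited. We spend that surplus by making every second phase *short*: its tree competes only with the part of the optimal tour after time $t_{j-2}$ or $t_{j-3}$. That part may be far from $r$, so each phase ends at a guessed position of the optimal tour, and the next phase starts there. On average this costs no more than returning to $r$.

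Two difficulties remain. First, we need the distributions from which the trees are sampled. We obtain them by a constant number of Frank–Wolfe steps [10, 15] on a convex potential. Second, the cost of a sampled tree multiplies the weight it leaves unvisited, so a bound on its expected cost is not enough. The phantom-tree argument of [3] handles this when all nodes are valued in proportion to their weights, but our prizes vary from node to node. Section 5 therefore constructs real trees that interpolate between two Lagrangian solutions.

We merge nodes at distance zero, so distinct nodes have positive distance. For a graph or walk $T$, we write $c(T)$ for its length, and we also use $T$ for its node set. We write $a_+=\max(a,0)$. Constants in $O(\cdot)$ may depend on accuracy parameters.

## 3. The algorithm

A *block* consists of a node set $X\ni r$, a closed tour $Z$ of $X$, and a number $h\ge c(Z)$. Sections 3–5 prove the following.

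**Theorem 3.1.** *Fix $\xi>0$. Given a block, one can compute in $O(|X|^2)$ time a closed tour of $X$ that has length at most $44h$ and latency at most*
$$R\operatorname{lat}(Q)+\xi\,h\,w(X)$$
*for every tour $Q$ of $X$ of length at most $h$.*

Scale so that $h=1$ and $w(X)=1$. For $\eta>0$, let $N(\eta)$ contain, for each integer $i\ge0$, the first node that $Z$ reaches at or after time $i\eta$, if there is one. Then $r\in N(\eta)$, $|N(\eta)|\le1/\eta+1$, and every node of $X$ is within distance $\eta$ of $N(\eta)$.

We use the following primitive, proved in section 5.

**Theorem 3.2.** *Fix $\eta>0$. There is an $O(|X|^2)$-time algorithm that takes a block with $h=1$, nodes $p,p'\in X$, prizes $q_v\ge0$, and a budget $b\ge0$. It either fails or returns a tree $T$ in $X$ that contains $p,p'$ and has $c(T)\le b+\eta$. If some walk $P$ in $X$ of length at most $b$ visits $p$ and $p'$, then it does not fail, and*
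$$q(T)\ge q(P)-\eta\,q(X)$$
*for every such $P$.*

Each tree will be traversed in one of two ways.

**Lemma 3.3.** *Let $T$ be a tree containing $p$ and $p'$. There are two walks from $p$ to $p'$, each visiting all of $T$ and having length at most $3c(T)$, such that a uniformly random one has expected length $2c(T)$ and reaches any given node of $T$ in expected time at most $c(T)$.*

*Proof.* Let $d$ be the length of the $p$–$p'$ path in $T$. The first walk uses the edges of this path once and all other edges twice, so it has length $2c(T)-d$. The second follows the path to $p'$, runs the first walk backward, and follows the path to $p'$ again. It has length $2c(T)+d$. A node reached at time $t$ by the first walk is reached by time $2c(T)-t$ by the second. ∎

The algorithm uses positive integer constants $m,\Lambda,1/\eta,J$, chosen at the end of section 4. They satisfy $18(m+1)\eta\le1$.

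**Plans.** A *plan* consists of:

1. a multiple $\theta$ of $\eta$ in $[1,3]$, which defines $t_j=\theta\,3^{j-m+1}$ for all $j\in\mathbb Z$;
2. nodes $p_0,\dots,p_m\in N(\eta)$;
3. multiples $0\le a_0\le\dots\le a_m$ of $\eta$ with $a_j\le t_j$.

There are constantly many plans. We put $p_j=r$ and $a_j=0$ for $j<0$, and $a_{-\infty}=t_{-\infty}=0$.

A *slot* is a pair $s=(j,k)$ with $0\le j\le m$ and $k\in\{2,3,\infty\}$. It represents the part of a tour between times $t_{j-k}$ and $t_j$, and it has budget
$$b_s=a_j-a_{j-k}+5\eta .$$
There are $M=3(m+1)$ slots. For a probability distribution $y$ on $\{0,\dots,m-1\}$ and any integer $j$, let
$$y[j,k]=\sum_{j-k<l\le j}y(l),\qquad z_j(y)=\sum_{l>j}y(l).$$

**Collecting trees.** For each plan we maintain a distribution $y_v$ for every node $v$, and a number $x_{vs}\in[0,1]$ for every node and slot. Their initial values are arbitrary. Define the convex, differentiable function
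$$\Psi(x,y)=\sum_{v\in X}w_v\Big(\rho\sum_{j=0}^m t_jz_j(y_v)+\Lambda\sum_s\big(y_v[s]-x_{vs}\big)_+^2\Big).$$
For $i=1,\dots,J$, do the following.

1. For each slot $s=(j,k)$, call Theorem 3.2 with nodes $p_{j-1},p_j$, budget $b_s$, and prizes $q_v=-\partial\Psi/\partial x_{vs}\ge0$. If the call fails, abandon the plan. Otherwise store the tree, and let $\hat x_{vs}\in\{0,1\}$ indicate whether it contains $v$.
2. For each $v$, let $\hat y_v$ be the point mass at an index $l$ minimizing $\partial\Psi/\partial y_v(l)$.
3. Replace $(x,y)$ by $(1-\frac1i)(x,y)+\frac1i(\hat x,\hat y)$.

At the end, $x_{vs}$ is the fraction of the $J$ trees of slot $s$ that contain $v$.

**Choosing a tour.** A *candidate* is formed as follows. For each phase $j=0,\dots,m$, choose one of the $3J$ trees stored for the slots $(j,k)$, and one of its two walks from $p_{j-1}$ to $p_j$ given by Lemma 3.3. Concatenate these walks, go once around $Z$ starting at $p_m$, and return to $r$. The algorithm outputs the candidate of least latency over all plans that were not abandoned.

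There are constantly many calls and candidates, so the time is $O(|X|^2)$. Since $\sum_{j\le m}t_j\le13.5$, every candidate has length at most
$$3\sum_{j=0}^m(t_j+6\eta)+2\le44 .$$

## 4. Analyzing the approximation ratio

We first prove an inequality about a single distribution. We then use it to bound the best candidate in terms of $\Psi$, and finally show that some plan makes $\Psi$ small.

Choose random values $k_j$, $j\in\mathbb Z$, as follows. A fair coin decides whether the even or the odd indices are *full*. The other indices are *short*. For full $j$, put $k_j=\infty$. For short $j$, independently, put $k_j=2$ with probability $13/20$ and $k_j=3$ otherwise.

**Lemma 4.1.** *Let $y$ be a distribution on $\{0,\dots,m-1\}$, and let $U_j=\prod_{i\le j}(1-y[i,k_i])$. Then*
$$E\sum_{j\in\mathbb Z}(t_j-t_{j-k_j})(U_{j-1}+U_j)\le\rho\sum_{j\in\mathbb Z}t_jz_j(y).$$

*Proof.* Call the left side $\mathcal L$, and write $z_j=z_j(y)$ and $Y_j=1-z_j$. One of $m-1,m$ is full, so $U_j=0$ for $j\ge m$, and all sums below converge.

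Let $u_j$ be the expectation of $U_j$ given that $j$ is full, and $u'_j$ its expectation given that $j$ is short. Then
$$u_j=z_ju'_{j-1},\qquad u'_j=(z_j+e_j)u_{j-1},\qquad\text{where } e_j=\tfrac{13}{20}Y_{j-2}+\tfrac7{20}Y_{j-3}. \tag{1}$$

For short $j$, the expectation of $t_j-t_{j-k_j}$ is $(1-\sigma)t_j$, where
$$\sigma=\tfrac{13}{20}\cdot\tfrac19+\tfrac7{20}\cdot\tfrac1{27}=\tfrac{23}{270}.$$
Changing $k_j$ from 2 to 3 increases $t_j-t_{j-k_j}$, does not increase $U_j$, and leaves $U_{j-1}$ unchanged. So for short $j$, the expectation of the $j$th term of $\mathcal L$ is at most the product of the expectations of its two factors. Therefore
$$2\mathcal L\le\sum_jt_j\big(u'_{j-1}+u_j+(1-\sigma)(u_{j-1}+u'_j)\big)=\sum_jt_j(\alpha u_j+\beta u'_j),$$
where $\alpha=4-3\sigma$ and $\beta=4-\sigma$. Note that $\alpha+\beta=2\rho$. Substituting (1), and shifting the index in the terms containing $e_j$, gives
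$$2\mathcal L\le\sum_jt_jz_j\big((\alpha+3\beta e_{j+1})u'_{j-1}+\beta u_{j-1}\big). \tag{2}$$

Put $S_j=Y_{j-1}+Y_{j-2}$. Since every $k_i$ is at least 2, we have $\sum_{i\le j-1}y[i,k_i]\ge S_j$. Thus $U_{j-1}\le \exp(-S_j)\le1/(1+S_j)$ in every outcome. Moreover, $e_{j+1}\le\frac{13}{20}S_j$ and
$$3\beta\cdot\tfrac{13}{20}=\tfrac{41223}{5400}<\tfrac{41360}{5400}=2\rho .$$
Hence the factor multiplying $t_jz_j$ in (2) is at most $(2\rho+2\rho S_j)/(1+S_j)=2\rho$. ∎

**Lemma 4.2.** *If a plan is not abandoned and ends with $(x,y)$, then one of its candidates has latency at most*
$$\Psi(x,y)+2t_0+12(m+1)\eta+484M/\Lambda .$$

*Proof.* For each slot $s$, independently pick a uniformly random stored tree $T_s$. Draw the $k_j$ as above. In phase $j$, use $T_{(j,k_j)}$ and choose its walk by a fair coin.

Fix a node $v$. It lies in $T_s$ with probability $x_{vs}$. Using extra independent randomness for each slot, define an event $E_s$ such that
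$$\Pr(E_s)=y_v[s],\qquad \Pr(E_s\text{ and }v\notin T_s)=(y_v[s]-x_{vs})_+ .$$
Call the second event a *mismatch*. Let $I_j$ indicate that none of the events $E_{(i,k_i)}$ with $0\le i\le j$ occurs. Given the $k_i$, the expectation of $I_j$ is the number $U_j$ of Lemma 4.1 for $y_v$. In particular, $I_m=0$ almost surely.

If there is no mismatch, then $v$ lies in the tree of the first phase $j$ with $I_j=0$. By Lemma 3.3, its latency averaged over the coins is then at most $\sum_{j=0}^mc(T_{(j,k_j)})(I_{j-1}+I_j)$. In all cases its latency is at most 44. With $\mu_j=U_{j-1}+U_j$, the expected latency of $v$ is therefore at most
$$E\sum_{j=0}^m(a_j-a_{j-k_j})\mu_j+12(m+1)\eta+44\sum_s(y_v[s]-x_{vs})_+ . \tag{3}$$

Let $g_j=t_j-a_j\ge0$. The map $j\mapsto j-k_j$ is injective on the short indices, and $\mu_j$ is nonincreasing in $j$. Hence
$$\sum_{j\le m}g_{j-k_j}\mu_j\le\sum_{j\le m}g_j\mu_j .$$
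It follows that the first term of (3) is at most the left side in Lemma 4.1. It is therefore at most $\rho\sum_{j=0}^mt_jz_j(y_v)+\rho t_0/2$.

For the last term of (3), use $44a\le\Lambda a^2+484/\Lambda$. Now multiply by $w_v$, sum over $v$, and use $\rho<4$. ∎

**Lemma 4.3.** *For every tour $Q$ of $X$ of length at most 1, some plan is not abandoned and ends with*
$$\Psi(x,y)\le R\operatorname{lat}(Q)+18\eta+2\Lambda M\eta+4\Lambda M\,\frac{1+\ln J}{J}.$$

*Proof.* Let $W(t)$ be the weight of the nodes whose latency in $Q$ exceeds $t$. If $\theta=3^\phi$ with $\phi$ uniform in $[0,1]$, then
$$E\sum_{j\in\mathbb Z}t_jW(t_j)=\frac1{\ln3}\int_0^\infty W(t)\,dt=\frac{\operatorname{lat}(Q)}{\ln3}.$$
Take a value of $\theta$ that is no worse than average, and round it up to a multiple of $\eta$. No $W(t_j)$ increases, and $\sum_{j\le m}t_j$ grows by at most $4.5\eta$. Thus
$$\rho\sum_{j=0}^mt_jW(t_j)\le R\operatorname{lat}(Q)+18\eta. \tag{4}$$

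For $0\le j\le m$, let $o_j$ be the last node that $Q$ reaches by time $t_j$. Let $a_j$ be the time of that visit, rounded down to a multiple of $\eta$, and let $p_j\in N(\eta)$ be within $\eta$ of $o_j$. This defines the plan. Put $o_j=r$ for $j<0$ and for $j=-\infty$.

For $s=(j,k)$, let $P_s$ be the part of $Q$ from $o_{j-k}$ to $o_j$, with round trips added from $o_{j-1}$ to $p_{j-1}$ and from $o_j$ to $p_j$. Its length is at most $b_s$, so no call fails.

Let $x^*_{vs}$ indicate whether $v\in P_s$. Let $y^*_v$ be the point mass at the least $l\ge0$ such that $Q$ reaches $v$ by time $t_l$. This index is at most $m-1$, because $t_{m-1}\ge1$. We have $y^*_v[s]\le x^*_{vs}$ for all $v$ and $s$, so $\Psi^*=\Psi(x^*,y^*)$ equals the left side of (4).

In every call the prizes sum to at most $2\Lambda$. Theorem 3.2, the choice of $\hat y$, and convexity give
$$\big\langle\nabla\Psi,(\hat x,\hat y)-(x,y)\big\rangle\le\big\langle\nabla\Psi,(x^*,y^*)-(x,y)\big\rangle+2\Lambda M\eta\le\Psi^*-\Psi(x,y)+2\Lambda M\eta .$$
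In round $i$, each difference $y_v[s]-x_{vs}$ changes by at most $2/i$. Also $(a+d)_+^2\le a_+^2+2a_+d+d^2$ for all real $a,d$. If $\Delta_i$ denotes $\Psi-\Psi^*$ after round $i$, we obtain
$$\Delta_i\le\Big(1-\frac1i\Big)\Delta_{i-1}+\frac{2\Lambda M\eta}{i}+\frac{4\Lambda M}{i^2}.$$
Multiplying by $i$ and summing gives $J\Delta_J\le2\Lambda M\eta J+4\Lambda M(1+\ln J)$. ∎

*Proof of Theorem 3.1.* We have $t_0\le3^{2-m}$. Choose $m$, then $\Lambda$, and then $1/\eta$ and $J$ so large that $18(m+1)\eta\le1$ and the error terms in Lemmas 4.2 and 4.3 sum to at most $\xi$. The length and the running time were bounded in section 3. ∎

## 5. Generating trees within a budget via Lagrangian relaxation

We now prove Theorem 3.2. If $b\ge1$, a spanning tree contained in $Z$ suffices, so assume $b<1$. We may also assume $q(X)=1$; if all prizes are zero, replace them by equal ones. Fix $\zeta\le\eta/5$ with $1/\zeta$ an integer, and put $\delta=\zeta^3/36$.

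### 5.1. Guessing portals

Let $P$ have the largest prize among the walks of length at most $b$ that visit $p$ and $p'$. For each $i\ge0$, mark the first node that $P$ reaches at or after time $i\delta$, if there is one. Add a round trip from each marked node to a nearest node of $N(\delta^2)$. Call the resulting walk $P'$.

Let $A$ consist of $p$, $p'$, and the nodes of $N(\delta^2)$ just used. Its elements are the *portals*. Then
$$c(P')\le b+2\delta^2(1/\delta+1)\le b+4\delta\le2 .$$
The walk $P'$ visits every portal and stays in the set $X'$ of nodes within distance $2\delta$ of $A$.

There are constantly many possibilities for $A$. The algorithm tries them all, and we analyze the correct one. For $\lambda\ge0$ and a graph or walk $T$ in $X'$, let
$$\operatorname{val}_\lambda(T)=c(T)+\lambda\,q(X'\setminus T).$$

### 5.2. Growing and cleaning

Give each portal the penalty $\pi_v=\infty$ and every other node of $X'$ the penalty $\pi_v=\lambda q_v/2$. We run the growth phase of [13] with no distinguished root, as in [16].

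Initially each node is a cluster. A current cluster $S$ is *active* if $\sum_{S'\subseteq S}d_{S'}<\pi(S)$. The variables $d_S$ start at zero and grow at unit rate for active clusters. When the variables of the clusters that an edge leaves sum to its length, the two current clusters at its ends merge along that edge. We stop at the first time $\tau^*$ at which only one cluster is active. This cluster contains $A$.

This process is an initial part of the usual growth phase with a dummy root placed very far away, so it takes $O(|X|^2)$ time [11]. It has the following standard properties.

- **(G1)** For every edge, the variables of the clusters that it leaves sum to at most its length. Equality holds for merge edges. The merge edges inside a cluster form a spanning tree of that cluster.
- **(G2)** For every node set $D$, we have $\sum_{S\subseteq D}d_S\le\pi(D)$. A cluster for which equality holds is called *saturated*. Inactive clusters are saturated.

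We will modify the output while keeping these variables as a certificate. Pruning a finished run with respect to new roots was used in [2]. Here we also add new edges, in several steps.

A *piece* is a connected graph in $X'$ that contains a portal. A *state* consists of a union $G$ of pieces, with edges counted with multiplicity, a node set $K\supseteq A$, and a set $F$ of merge edges with both ends in $K$. Its graph $T$ has the nodes of $K$ and $G$, and the edges of $F$ and $G$.

Let $F_\tau$ be the set of edges of $F$ created by time $\tau$. The *groups* at time $\tau$ are the components of $T$ after deleting $F\setminus F_\tau$. A group is *live* if it contains a node of $K$ whose cluster is active at time $\tau$. Let $\kappa(\tau)$ be the number of live groups. We maintain two invariants.

- **(I1)** The graph $T$ is connected, and $X'\setminus K$ is a disjoint union of saturated clusters.
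- **(I2)** For every $\tau$ and every cluster $S$ current at time $\tau$, all nodes of $S\cap K$ lie in one group.

A group that contains a piece is live, because it contains a portal. The edges of $F_\tau$ stay inside current clusters. So by (I2), the groups without a piece are exactly the nonempty sets $S\cap K$ that avoid $G$, where $S$ is a current cluster.

The *potential* of a state is
$$\Phi=c(G)+2\int_0^{\tau^*}(\kappa(\tau)-1)\,d\tau+\lambda\,q(X'\setminus T).$$
To *clean* a state, apply the following operations, by any fixed rule, until neither is possible.

- **(a)** If a cycle of $T$ contains edges of $F$, delete the one among them that was created last.
- **(b)** If $S$ is a saturated cluster, $S\cap K$ avoids $G$, and exactly one edge of $F$ leaves $S$, delete the nodes of $S\cap K$ and their incident edges.

**Lemma 5.1.** *Cleaning preserves the invariants and does not increase $\Phi$. In a clean state, $\operatorname{val}_\lambda(T)\le\Phi$.*

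*Proof.* Operation (a) keeps $T$ connected. It changes no group: if the deleted edge is in $F_\tau$, then so is every other edge of $F$ on the cycle.

In operation (b), the set $S\cap K$ contains no portal and is attached to the rest of $T$ by one edge. No simple path between remaining nodes uses it. So $T$ stays connected, no group splits, and (I2) is preserved. Each of the saturated clusters that form $X'\setminus K$ lies inside $S$ or is disjoint from it, so (I1) is preserved.

The last term of $\Phi$ rises by $\lambda q(S\cap K)$. On the other hand, each cluster $S'\subseteq S$ that meets $K$ supplied a live group $S'\cap K$ while it was active, and this group disappears. By (G2), the middle term of $\Phi$ falls by at least
$$2\sum_{S'\subseteq S,\ S'\cap K\ne\emptyset}d_{S'}\ \ge\ 2\pi(S)-2\pi(S\setminus K)=\lambda q(S\cap K).$$

Now consider a clean state. Every edge of $F$ is a bridge, so $F\setminus F_\tau$ forms a tree on the groups at time $\tau$. A group that is not live equals $S\cap K$ for a saturated cluster $S$, and it avoids $G$. It is not the only group, and (b) does not apply, so its degree in this tree is at least 2. The degrees of the live groups therefore sum to at most $2(\kappa(\tau)-1)$.

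By (G1), $c(F)$ is the integral over $\tau$ of the number of pairs consisting of an active cluster and an edge of $F$ that leaves it. Each such pair is a distinct end of an edge of $F\setminus F_\tau$ in a live group. Hence $c(F)\le2\int_0^{\tau^*}(\kappa(\tau)-1)\,d\tau$. ∎

In the *initial state*, $G$ is empty, $K$ is the last active cluster, and $F$ is its spanning tree. Both invariants hold. Let $T_\lambda$ be the tree obtained by cleaning this state. The next lemma is a form of the comparison between trees and paths in [7].

**Lemma 5.2.** *The initial state has $\Phi\le\operatorname{val}_\lambda(P')$. Consequently $\operatorname{val}_\lambda(T_\lambda)\le\operatorname{val}_\lambda(P')$.*

*Proof.* At time $\tau$, let $n_1(\tau)$ count the active clusters that meet $P'$, and let $n_2(\tau)$ count the other active clusters. By (I1) and (G2), $\lambda q(X'\setminus K)=2\sum_{S\subseteq X'\setminus K}d_S$. Hence
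$$\Phi=2\int_0^{\tau^*}(n_1(\tau)+n_2(\tau)-1)\,d\tau .$$
A walk that meets $n_1$ disjoint sets crosses their boundaries at least $2(n_1-1)$ times in total. So (G1) gives $2\int(n_1-1)\le c(P')$. Since $P'$ contains $A$, property (G2) gives $2\int n_2\le\lambda q(X'\setminus P')$. ∎

### 5.3. Interpolating between two trees

The following averaging argument is in the spirit of the bridge lemma of Byrka et al. [6].

**Lemma 5.3.** *Let $H_1,\dots,H_k$ be pieces whose union $H$ contains $A$. Suppose that any two are linked by a sequence of these pieces in which consecutive ones share a portal. Start from the cleaned initial state, and add the pieces to $G$ one at a time, cleaning after each addition. For some order of the pieces, every state reached has*
$$\Phi\le\max\{\operatorname{val}_\lambda(P'),\operatorname{val}_\lambda(H)\}.$$

*Proof.* Adding a piece preserves the invariants. Consider a state with potential $\Phi$ in which $l\ge1$ pieces remain to be added. For each remaining piece $H_i$, let $\Phi_i$ be the potential just after adding it alone. We claim that
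$$\Phi+\sum_i(\Phi_i-\Phi)\le\operatorname{val}_\lambda(H). \tag{5}$$
Then some $i$ has $\Phi_i\le(1-\frac1l)\Phi+\frac1l\operatorname{val}_\lambda(H)$, and the lemma follows by induction from Lemmas 5.1 and 5.2.

Fix $\tau$, and let $\kappa'(\tau)$ count the live groups that avoid $H$. Form a hypergraph on the other $\kappa-\kappa'$ live groups, in which each of the $k$ pieces is the set of live groups that it meets. This hypergraph is connected, because portals lie in live groups. The pieces already added are singletons in it. Adding a remaining piece reduces $\kappa$ by the size of its hyperedge minus one. These reductions therefore sum to at least $\kappa-\kappa'-1$.

The reductions in the last term of $\Phi$ sum to at least $\lambda q(H\setminus T)$. So the left side of (5) is at most
$$c(H)+2\int_0^{\tau^*}\kappa'(\tau)\,d\tau+\lambda\,q\big(X'\setminus(T\cup H)\big).$$

A live group that avoids $H$ contains no piece. It therefore equals $S\cap K$ for an active cluster $S$ with $\emptyset\ne S\cap K\subseteq K\setminus H$. Apply (G2) to $(K\setminus H)\cup(X'\setminus K)$, and subtract the equality $\sum_{S\subseteq X'\setminus K}d_S=\pi(X'\setminus K)$. Since $K\setminus H$ contains no portal, this gives $2\int\kappa'\le\lambda q(K\setminus H)$. The sets $K\setminus H$ and $X'\setminus(T\cup H)$ are disjoint subsets of $X'\setminus H$, which proves (5). ∎

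*Proof of Theorem 3.2.* Compute $T_\lambda$ for $\lambda=0,\zeta,2\zeta,\dots,2/\zeta$. Call a graph *rich* if its prize is at least $q(P')-\zeta$. Lemma 5.2 says that
$$c(T_\lambda)\le c(P')+\lambda\big(q(T_\lambda)-q(P')\big).$$
Since $c(P')\le2$, the tree $T_{2/\zeta}$ is rich. If $T_0$ is rich, it meets the requirements. Otherwise choose $\lambda$ such that $T_\lambda$ is not rich and $T^+=T_{\lambda+\zeta}$ is rich. Lemma 5.2 gives
$$\operatorname{val}_\lambda(T^+)\le\operatorname{val}_\lambda(P')+\zeta,\qquad c(T^+)\le2+2/\zeta\le4/\zeta .$$

*Forming the pieces.* We partition the edges of $T^+$ into $k\le9/\zeta^2$ subtrees, each of which is a single edge or has cost at most $2\zeta$. First make each edge longer than $\zeta$ a subtree of its own. Root each remaining component. While a component has cost at least $\zeta$, take a deepest node whose descendant subtree costs at least $\zeta$. Every branch below this node costs less than $2\zeta$, so we can split off one or more branches of total cost in $[\zeta,2\zeta]$. In all, we obtain at most $4/\zeta^2$ subtrees of cost at least $\zeta$, and at most $4/\zeta^2+1$ leftover subtrees.

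For every node shared by several subtrees, fix a nearest portal, and add an edge from the node to that portal in each of those subtrees. Since $T^+$ is a tree, this adds at most $2(k-1)$ edges. Their total cost is at most $4k\delta\le\zeta$. The enlarged subtrees $H_1,\dots,H_k$ satisfy the hypotheses of Lemma 5.3, and $\operatorname{val}_\lambda(H)\le\operatorname{val}_\lambda(P')+2\zeta$.

*Stopping at the budget.* Add the pieces in the order given by Lemma 5.3. The first graph is not rich. The last one contains $T^+$, so it is rich. Consider the first step that ends with a rich graph. Let $T$ be the clean graph before this step, and let $H_i$ be the piece added. Since $T$ is not rich and $\operatorname{val}_\lambda(T)\le\operatorname{val}_\lambda(P')+2\zeta$, we have
$$c(T)\le c(P')+2\zeta\le b+4\delta+2\zeta .$$

Cleaning adds no nodes, so the node set $T\cup H_i$ is rich. The nodes of $H_i$ can be connected to $A\subseteq T$ at cost at most $2\zeta+4\delta$. If its subtree is a single edge, join both ends to their nearest portals. Otherwise use the subtree and one edge to a portal. A minimum spanning tree of $T\cup H_i$ thus costs at most $b+8\delta+4\zeta\le b+\eta$. Its prize is at least $q(P')-\zeta\ge q(P)-\eta$.

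*The algorithm and its running time.* Try every $A$, every $\lambda$ with $c(T_{\lambda+\zeta})\le4/\zeta$, every order of the pieces, and every stopping step. Among the resulting spanning trees and the trees $T_\lambda$, return one of largest prize subject to having cost at most $b+\eta$. Fail if there is none.

There are constantly many trials, and each performs constantly many cleanings. Every cleaning operation deletes an edge of $F$, so a trial performs fewer than $|X|$ operations. The graph $T$ has $O(|X|)$ edges, so a cycle for (a) is found in $O(|X|)$ time. For (b), we store for each of the $O(|X|)$ clusters the number of edges of $F$ leaving it and the number of its nodes in $K\cap G$. These counts take $O(|X|^2)$ time to compute after adding a piece, and $O(|X|)$ time to update after deleting an edge. Each trial therefore takes $O(|X|^2)$ time. ∎

## 6. Achieving quadratic running time on general instances

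It remains to cut an instance into blocks. Fix an optimal tour. For $x>0$, let $\ell(x)$ be the first time at which it leaves weight at most $x$ unvisited. The function $\ell$ is nonincreasing, and $\int_0^\infty\ell(x)\,dx=OPT$.

The closed tours of the blocks need only be good to within a constant factor, so we can search for them in a sparse graph. We use two known deterministic algorithms.

- For a metric on $\nu$ nodes, one can find in $O(\nu^2)$ time a subgraph with $O(\nu^{3/2})$ edges that preserves all distances within a factor of 3 [18].
- In a graph with $\nu$ nodes, $\mu$ edges, and node penalties, one can find in $O((\nu+\mu)\log^2\nu)$ time a closed walk from a given root whose length plus the penalty of its unvisited nodes is at most 3 times the minimum [8].

**Lemma 6.1.** *Given $I\subseteq V\setminus\{r\}$ and $0<x<w(I)$, one can find in $O(|I|^2)$ time a closed walk $Z$ from $r$ in $I\cup\{r\}$ with $w(I\setminus Z)\le x$ and $c(Z)\le36\,\ell(x/27)$.*

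*Proof.* Write $\ell=\ell(x/27)$. Shortcutting a prefix of the optimal tour gives a closed walk in $I\cup\{r\}$ of length at most $2\ell$ that misses weight at most $x/27$.

For a guess $g$, use the penalties $27gw_v/x$. Together, the two algorithms above give a closed walk whose length plus penalty is at most $9(2\ell+g)$. If $\ell\le g\le2\ell$, this is at most $\min\{36\ell,27g\}$, so the walk has both required properties.

Let $d>0$ be the least radius such that the nodes of $I$ farther than $d$ from $r$ weigh at most $x$. Then $d\le\ell$. Try $g=d,2d,4d,\dots$ up to $2|I|d$. If $\ell\le|I|d$, one of these guesses lies in $[\ell,2\ell]$. Also try a cycle through $r$ and the nodes of $I$ within distance $d$ of $r$. It misses weight at most $x$, and its length is at most $2|I|d$, which is less than $2\ell$ if $\ell>|I|d$.

Return the shortest walk found that misses weight at most $x$, with repeated visits shortcut. The sparse subgraph is built once, so the time is $O(|I|^2+|I|^{3/2}\log^3|I|)=O(|I|^2)$. ∎

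**Lemma 6.2.** *Fix a positive integer $L$. In $O(n^2)$ time one can find sets $X_1,X_2,\dots$ that cover $V$ and pairwise intersect exactly in $r$, closed tours $Z_i$ of $X_i$, and numbers $x_i$ such that*
$$w(X_i)\le4^Lx_i,\qquad\sum_{i'>i}w(X_{i'})\le2x_i,\qquad\sum_ix_i\,c(Z_i)\le\frac{1944}{L}\,OPT .$$

*Proof.* We proceed in stages. Let $U$ be the set of nonroot nodes not yet assigned, and let $W=w(U)$. Let $I$ be the shortest prefix of $U$, in order of decreasing weight, with $w(U\setminus I)\le4^{-L}W$. Apply Lemma 6.1 to $I$ with each of the $L$ values $x=2^{-k}W$, $L<k\le2L$. Keep the pair $(x_i,Z_i)$ that minimizes $x\,c(Z)$, and let $X_i$ be the node set of $Z_i$.

The weight left after this stage is at most
$$x_i+4^{-L}W\le2x_i\le2^{-L}W .$$
Also $w(X_i)\le W\le4^Lx_i$. This proves the first two inequalities.

For the third, monotonicity gives $x\,\ell(x/27)\le54\int_{x/54}^{x/27}\ell(u)\,du$. Averaging over the $L$ choices of $x$ yields
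$$x_i\,c(Z_i)\le\frac{36\cdot54}{L}\int_{4^{-L}W/54}^{2^{-L}W/54}\ell(u)\,du .$$
Since $W$ falls by a factor of at least $2^L$ in each stage, these intervals have disjoint interiors. Summing over the stages proves the third inequality.

There are at most $n$ stages. After one initial sort, a stage takes $O(n+|I|^2)$ time. It therefore suffices to show that the sizes $|I|$ sum to $O(n)$.

Let $\omega$ be the least weight in $I$. By the minimality of $I$, the nodes of $U$ of weight at most $\omega$ have total weight more than $4^{-L}W$. After this stage and the next two, the remaining weight is at most $8^{-L}W\le4^{-L}W/2$. These three stages thus assign at least
$$\frac{4^{-L}W}{2\omega}\ge\frac{|I|}{2\cdot4^L}$$
nodes. Summing over the stages gives $\sum|I|\le6\cdot4^Ln$. ∎

*Proof of Theorem 1.1.* Let $\epsilon'=\epsilon/8$, and apply Lemma 6.2. Treat $(X_i,Z_i)$ as a block with $h_i=(1+1/\epsilon')c(Z_i)$. Run the algorithm of Theorem 3.1 on each block with $\xi=4^{-L}$, and concatenate the resulting closed tours in order. Since $\sum_i|X_i|\le2n$, the total time is $O(n^2)$.

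Let $OPT_i$ be the contribution of $X_i$ to $OPT$. Define a tour $Q_i$ of $X_i$ as follows. Shortcut the optimal tour to $X_i$, follow it to the last node reached by time $c(Z_i)/\epsilon'$, and then go around $Z_i$ from that node. The length of $Q_i$ is at most $h_i$. A node not reached in the first part has latency more than $c(Z_i)/\epsilon'=h_i/(1+\epsilon')$ in the optimal tour. Hence $\operatorname{lat}(Q_i)\le(1+\epsilon')OPT_i$.

By Theorem 3.1, our tour of $X_i$, taken alone, has latency at most $R(1+\epsilon')OPT_i+h_ix_i$. It delays later nodes, of total weight at most $2x_i$, by at most $44h_i$. The total latency is therefore at most
$$R(1+\epsilon')\,OPT+89\sum_ih_ix_i\ \le\ \Big(R+\frac\epsilon2+\frac{89\cdot1944\,(1+1/\epsilon')}{L}\Big)OPT .$$
For a large enough constant $L$, this is at most $(R+\epsilon)OPT$. ∎

## 7. A matching lower bound

Indyk [14] proved quadratic lower bounds for finding approximate minimum spanning trees and related structures in a metric. The following argument of the same kind applies to latency.

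*Proof of Theorem 1.2.* Let $n$ be large, and put $B=\lfloor n/(20\alpha)\rfloor$. Give each node an independent, uniformly random label from $\{1,\dots,B\}$. Two distinct nodes are at distance $n^{-2}$ if their labels agree, and at distance 1 otherwise. This is a metric. Visiting the label classes one after another shows that $OPT\le nB\le n^2/(20\alpha)$.

Fix the random bits of the algorithm. At the cost of $n$ extra queries, assume that its tour visits each node once and that it reads every distance on that tour. Suppose that it makes at most $D=nB/64$ queries in total. Call a node *matched* once a query involving it has returned $n^{-2}$.

Consider a query involving an unmatched node $v$ that has appeared in fewer than $B/2$ earlier queries. Condition on all earlier answers and on the labels of all other nodes. The label of $v$ is then uniform over at least $B/2$ values, so the query matches $v$ with probability at most $2/B$. In expectation, at most $4D/B$ nodes become matched in this way. At most $4D/B$ nodes appear in $B/2$ or more queries. The expected number of matched nodes is thus at most $8D/B=n/8$.

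With probability at least $3/4$, therefore, at least $n/2$ nodes remain unmatched. The tour enters each of them, except possibly $r$, by an edge of length 1. Its latency is then at least
$$\tfrac12(n/2-1)^2>n^2/20\ge\alpha\,OPT .$$
Averaging over the random bits, the algorithm succeeds with probability at most $1/4$ on some instance. A correct algorithm must hence make more than $nB/64-n=\Omega(n^2)$ queries in the worst case. ∎

## 8. Concluding remarks

When the metric is given as a matrix, Theorems 1.1 and 1.2 show that finding an $\alpha$-approximate minimum latency tour takes $\Theta(n^2)$ time for every constant $\alpha>R$, with or without weights.

We have not optimized the constants in Lemma 4.1. A larger gain might come from the traversal step, where every tree is still doubled. Parity correction has recently given strong results for the prize-collecting traveling salesman problem [1], and it would be interesting to use it for latency within the same time bound.

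Two other questions remain. One is whether the enumeration of plans and portals can be avoided, which might make the method practical. The other concerns metrics given by sparse graphs. Theorem 1.2 does not apply to them, and the natural goal there is time nearly linear in the number of edges.

## References

[1] M. Alimi, *Prize-collecting TSP below 3/2*, arXiv:2612.37730, 2026.

[2] A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff, *Improved approximation algorithms for prize-collecting Steiner tree and TSP*, SIAM J. Comput., 40 (2011), pp. 309–332.

[3] A. Archer, A. Levin, and D. P. Williamson, *A faster, better approximation algorithm for the minimum latency problem*, SIAM J. Comput., 37 (2008), pp. 1472–1498.

[4] S. Arora and G. Karakostas, *A $2+\epsilon$ approximation algorithm for the k-MST problem*, Math. Program., 107 (2006), pp. 491–504.

[5] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan, *The minimum latency problem*, in Proc. 26th STOC, 1994, pp. 163–171.

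[6] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM, 60 (2013), article 6.

[7] K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar, *Paths, trees, and minimum latency tours*, in Proc. 44th FOCS, 2003, pp. 36–45.

[8] R. Cole, R. Hariharan, M. Lewenstein, and E. Porat, *A faster implementation of the Goemans–Williamson clustering algorithm*, in Proc. 12th SODA, 2001.

[9] S. Dezfuli, Z. Friggstad, I. Post, and C. Swamy, *Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems*, arXiv:2111.07414, 2021.

[10] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[11] H. N. Gabow and S. Pettie, *The dynamic vertex minimum problem and its application to clustering-type approximation algorithms*, in Proc. 8th SWAT, 2002, pp. 190–199.

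[12] M. Goemans and J. Kleinberg, *An improved approximation ratio for the minimum latency problem*, Math. Program., 82 (1998), pp. 111–124.

[13] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24 (1995), pp. 296–317.

[14] P. Indyk, *Sublinear time algorithms for metric space problems*, in Proc. 31st STOC, 1999.

[15] M. Jaggi, *Revisiting Frank–Wolfe: Projection-free sparse convex optimization*, in Proc. 30th ICML, 2013.

[16] D. S. Johnson, M. Minkoff, and S. Phillips, *The prize collecting Steiner tree problem: Theory and practice*, in Proc. 11th SODA, 2000.

[17] I. Post and C. Swamy, *Linear-programming based approximation algorithms for multi-vehicle minimum latency problems*, in Proc. 26th SODA, 2015; arXiv:1411.4573.

[18] L. Roditty, M. Thorup, and U. Zwick, *Deterministic constructions of approximate distance oracles and spanners*, in Proc. 32nd ICALP, 2005.

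[19] R. Sitters, *The minimum latency problem is NP-hard for weighted trees*, in Proc. 9th IPCO, 2002, pp. 230–239.

[20] R. Sitters, *Polynomial time approximation schemes for the traveling repairman and other minimum latency problems*, in Proc. 25th SODA, 2014; arXiv:1307.4289.

[21] D. Skachkov and Y. Dorn, *An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension*, arXiv:2611.15425, 2026.
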